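# A tight trade-off between variables and constraints in uniform linearizations of the Ordered Weighted Average

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how far linear models for the Ordered Weighted Average (OWA) of $n$ costs, with decreasing weights, can be reduced. The formulation of Chassein and Goerigk has $2n$ auxiliary variables and $n^2$ constraints. Like that of Ogryczak and Śliwiński after a rescaling, it is *uniform*: the weights enter only the coefficients of the costs, and they do so linearly. We determine the least number of constraints of a uniform linearization with $\lceil\kappa n\rceil$ variables. It is $\Theta(n^{1+\lceil 1/(\kappa-1)\rceil})$ for fixed $\kappa>1$, and $2^{\Theta(n)}$ for fixed $0<\kappa<1$. The same lower bounds hold for the number of columns of any standard-form linear program with $\lceil\kappa n\rceil$ rows that projects onto the assignment polytope. For the OWA, an example shows that uniformity cannot be dropped.**

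***Index Terms*—Fair Optimization, Ordered Weighted Averaging, Extended Formulations, Lower Bounds**

## I. Introduction

In fair combinatorial optimization, a solution is judged by a vector of costs $(v_1,\dots,v_n)$ that should be both small and balanced. The OWA function serves this purpose by sorting the costs and giving larger weights to larger costs. Before it can be passed to a mixed-integer solver, it has to be linearized with auxiliary variables and constraints.

Two linearizations are in common use. O-MIP, due to Ogryczak and Śliwiński [5], has $n^2+n$ auxiliary variables. C-MIP, due to Chassein and Goerigk [1], has only $2n$. Both have $\Theta(n^2)$ constraints, and Vo, Baiou, Nguyen and Weng [8] proved that their linear relaxations are equivalent. Thus C-MIP removes almost all the variables of O-MIP at no cost in constraints or in strength. We study whether this can be continued.

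To illustrate the difficulty, consider the constraints $\alpha_k+\beta_i\ge w_kv_i$ of C-MIP. One variable can be saved by keeping only the sum $\beta_1+\beta_2$. But the $2n$ constraints on $\beta_1$ and $\beta_2$ then turn into $n^2$ constraints, which nearly doubles the model. One may hope that better chosen variables avoid this growth. We show that they do not, as long as the weights enter the model as they do in C-MIP, through products $w_kv_i$. We call such linearizations *uniform*. No symmetry, sparsity or bound on the coefficients is assumed.

The closest earlier lower bounds place no limit on the number of variables. Goemans [4] showed that extended formulations of the permutahedron need $\Theta(n\log n)$ inequalities, and Pashkovich [6] that symmetric ones need $\Theta(n^2)$. Fiorini et al. [2] showed that the $n^2$ inequalities of the assignment polytope cannot be reduced. Fiorini and Pashkovich [3] gave an exponential bound for its uncapacitated flow formulations. With $\kappa n$ variables, counting vertices in the manner of [4] gives $\Omega(n^{1+1/\kappa})$ constraints (Remark 3). This is the best earlier trade-off that we know, and it is polynomial for every $\kappa>0$.

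Our contributions are the following:

1) We prove that C-MIP is a corner of the trade-off for uniform linearizations. Saving $t$ of its variables takes $\Theta(tn^2)$ constraints, for $C\ln^2n\le t\le n/2$ and a constant $C$.
2) We determine this trade-off for every fixed $\kappa\ne1$. The exponent of $n$ climbs through the integers as $\kappa$ decreases to $1$, and the size is exponential for $\kappa<1$.
3) We derive the same lower bounds for arbitrary standard-form extensions of the assignment polytope.

Section II defines the models and gives the upper bounds. Section III proves the lower bounds. Section IV discusses non-uniform linearizations, and Section V concludes.

## II. Models

We write $[n]=\{1,\dots,n\}$ and denote by $\mathbf 1_S$ the incidence vector of $S\subseteq[n]$. For a permutation $\pi$ of $[n]$, let $S_k=S_k(\pi)=\{\pi(1),\dots,\pi(k)\}$.

### A. Uniform linearizations

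Let $\theta_k(v)$ be the $k$-th largest component of $v$, and let $\bar\theta_k(v)=\sum_{l\le k}\theta_l(v)$. For weights $w_1\ge\dots\ge w_n\ge w_{n+1}=0$, put $w'_k=w_k-w_{k+1}$. Then

$$\mathrm{OWA}_w(v)=\sum_{k\in[n]}w_k\theta_k(v)=\sum_{k\in[n]}w'_k\bar\theta_k(v).$$

A *linearization* of $\mathrm{OWA}_w$ with $d$ variables and $m$ constraints consists of $A\in\mathbb R^{m\times n}$, $B\in\mathbb R^{m\times d}$ and $c\in\mathbb R^d$ such that

$$\mathrm{OWA}_w(v)=\min\{c\cdot y:\ By\ge Av,\ y\in\mathbb R^d\}\qquad\forall v\in\mathbb R^n_+. \tag{1}$$

Sign restrictions count as constraints, and an equation counts as two.

A *uniform linearization* for a set $\mathcal W$ of weight vectors consists of fixed $B,c$ and a linear map $w\mapsto A(w)$ such that (1) holds for every $w\in\mathcal W$. Unless stated otherwise, $\mathcal W$ is the set $\mathcal W_1$ of positive, strictly decreasing weights considered in [8]. Let $M(n,d)$ be the least number of constraints of a uniform linearization with at most $d$ variables.

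More generally, for a divisor $b$ of $n$, let $\mathcal W_b$ consist of the weights with $w'_k>0$ when $b$ divides $k$, and $w'_k=0$ otherwise. The case $b>1$ is used only in Section IV.

*Example 1:* C-MIP is the uniform linearization

$$\min\Big\{\sum_k\alpha_k+\sum_i\beta_i:\ \alpha_k+\beta_i\ge w_kv_i\quad\forall k,i\in[n]\Big\}.$$

O-MIP becomes uniform when its variables of index $k$ are multiplied by $w'_k$:

$$\min\Big\{\sum_k\big(kr_k+\sum_iu_{ki}\big):\ r_k+u_{ki}\ge w'_kv_i,\ \ u_{ki}\ge0\quad\forall k,i\in[n]\Big\}.$$

Uniformity is preserved under any fixed invertible linear change of auxiliary variables and under Fourier–Motzkin elimination of variables absent from the objective.

### B. Aggregated formulations

Our upper bounds use cut aggregation, a standard device in stochastic programming (see, e.g., [7]). For a partition $\mathcal G$ of $[n]$ into groups, consider

$$\text{(G-MIP)}\qquad\begin{aligned}\min\ &\sum_{k\in[n]}\alpha_k+\sum_{G\in\mathcal G}\beta_G\\ \text{s.t. }&\beta_G+\sum_{i\in G}\alpha_{\varphi(i)}\ge\sum_{i\in G}w_{\varphi(i)}v_i\qquad\forall G\in\mathcal G,\ \forall\varphi:G\to[n].\end{aligned}$$

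For fixed $\alpha$, both G-MIP and C-MIP have optimal value

$$\sum_k\alpha_k+\sum_i\max_k\,(w_kv_i-\alpha_k). \tag{2}$$

Hence G-MIP is a uniform linearization with $n+|\mathcal G|$ variables and $\sum_Gn^{|G|}$ constraints.

*Proposition 1:* The following bounds hold.

- (a) $M(n,n+p)\le p\,n^{\lceil n/p\rceil}$ for $1\le p\le n$.
- (b) $M(n,2n-t)\le(t+1)n^2$ for $0\le t\le n/2$.
- (c) $M(n,d)\le d\,2^nn^{\lceil n/d\rceil}$ for $1\le d\le n$.
- (d) $M(n,n)\le2^{O(\sqrt n\log n)}$.

*Proof:* For (a), take $p$ groups of nearly equal size. For (b), take $t$ pairs and $n-2t$ singletons.

For (c), split $[n]$ into $d$ intervals $I$ of nearly equal size. Minimize $\sum_Iy_I$ subject to $y_I\ge\sum_{k\in I}w'_k\,\mathbf 1_{S_k(\pi)}\cdot v$ for all $I$ and $\pi$. Each $I$ gives at most $2^nn^{|I|}$ distinct constraints.

For (d), let $n\ge5$, $p=\lceil\sqrt n\rceil$ and $\tilde w_k=w_{\max(k,p+2)}$. The function $\mathrm{OWA}_{w-\tilde w}$ is a maximum of at most $n^{p+1}$ linear forms, so one variable suffices for it. For $\mathrm{OWA}_{\tilde w}$, use G-MIP with $p$ groups of size at most $p$. The variables $\alpha_1,\dots,\alpha_{p+2}$ can be identified, because replacing them by their minimum does not increase (2). The sum of the two models has $n$ variables and at most $n^{p+1}+pn^p$ constraints. ∎

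## III. Theoretical Analysis

In this section, we first prove an inequality satisfied by every uniform linearization. We then show that it matches Proposition 1.

### A. Relation between variables and constraints

*Theorem 1:* Let $b$ divide $n$, with $n\ge2b$. Consider a uniform linearization for $\mathcal W_b$ with $d$ variables and $m$ constraints, and put

$$L=1+6\ln m,\qquad\Delta=4L\ln(1+n/L),\qquad\sigma=d-\frac nb+\Delta.$$

Then $\sigma\ge1$, and for every integer $q\ge0$,

$$m\ \ge\ (n-q\sigma)\Big(\frac n{41b}\Big)^{q+1}. \tag{3}$$

The theorem follows from four lemmas. For $b=1$, the idea is that a typical optimal dual vertex is highly degenerate, so that it uses at most about $d-n$ constraints. Together, these constraints must identify the ranks of all $n$ costs. But a constraint that identifies many ranks can serve only a few permutations.

Let $K=\{b,2b,\dots,n-b\}$. On $\mathcal W_b$ we can write $A(w)=\sum_{k\in K\cup\{n\}}w'_kA_k$. Define

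$$\Lambda=\{\lambda\ge0:\ B^\top\lambda=c\},\qquad x^k(\lambda)=A_k^\top\lambda.$$

The coordinates of $\lambda$ are indexed by the constraints. Part (b) of the first lemma is the usual Farkas step in the method of Yannakakis [9].

*Lemma 1:* After deleting some constraints, the following statements hold.

- (a) Every permutation $\pi$ has a vertex $\lambda^\pi$ of $\Lambda$ with $x^k(\lambda^\pi)=\mathbf 1_{S_k}$ for all $k\in K$. Every constraint lies in the support $J(\pi)$ of some $\lambda^\pi$.
- (b) For $k\in K$, we have $\sum_ix^k_i(\lambda)=k$ on $\Lambda$. Moreover, for each $i\in[n]$ there are vectors $f^{ik},g^{ik}\ge0$ such that
$$f^{ik}\cdot\lambda=x^k_i(\lambda),\qquad g^{ik}\cdot\lambda=1-x^k_i(\lambda)\qquad\forall\lambda\in\Lambda.$$
- (c) If $z\cdot\lambda=0$ for all $\lambda\in\Lambda$, then $z$ lies in the column space of $B$.

*Proof:* By duality, for all $w\in\mathcal W_b$ and $v\ge0$,

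$$\max_{\lambda\in\Lambda}\sum_kw'_k\,x^k(\lambda)\cdot v=\sum_kw'_k\bar\theta_k(v). \tag{4}$$

Fix $\lambda$ and $v$, and let $w'$ tend to the $k$-th unit vector. This gives

$$x^k(\lambda)\cdot v\le\bar\theta_k(v)\qquad\forall\lambda\in\Lambda,\ v\ge0,\ k\in K\cup\{n\}. \tag{5}$$

Now fix $w\in\mathcal W_b$. Given $\pi$, choose $v$ with $v_{\pi(1)}>\dots>v_{\pi(n)}>0$, and let $\lambda^\pi$ be an optimal vertex in (4). Every inequality (5) is then tight at $(\lambda^\pi,v)$. Near $v$, the function $\bar\theta_k$ is linear with gradient $\mathbf 1_{S_k}$, so $x^k(\lambda^\pi)=\mathbf 1_{S_k}$.

Delete the constraints that lie in no $J(\pi)$. This replaces $\Lambda$ by a face containing all the $\lambda^\pi$, so (5) remains true and (a) holds. The average $\bar\lambda$ of the $\lambda^\pi$ is now strictly positive. Hence $\bar\lambda\pm\epsilon\eta\in\Lambda$ for every $\eta\in\ker B^\top$ and all small $\epsilon>0$. A vector $z$ as in (c) is therefore orthogonal to $\ker B^\top$, which proves (c).

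By (5) with $v=\mathbf 1_{[n]}$, the linear function $\sum_ix_i^k$ is at most $k$ on $\Lambda$. It equals $k$ at the relative interior point $\bar\lambda$, so it is constant. Taking $v=\mathbf 1_{\{i\}}$ and $v=\mathbf 1_{[n]\setminus\{i\}}$ in (5) now gives $0\le x^k_i\le1$ for $k\in K$. Both bounds are attained, by (a).

Finally, suppose that an affine function $u\cdot\lambda+u_0$ has minimum $0$ on $\Lambda$. Duality gives $y$ with $u-By\ge0$ and $c\cdot y=-u_0$, so the function equals $(u-By)\cdot\lambda$ on $\Lambda$. Applying this to $x_i^k$ and $1-x_i^k$ proves (b). ∎

We say that constraint $j$ *asserts* "$i\in S_k$" if $f^{ik}_j>0$, and asserts "$i\notin S_k$" if $g^{ik}_j>0$. Evaluating Lemma 1(b) at $\lambda^\pi$ gives the following property.

**(∗)** *Every assertion of a constraint in $J(\pi)$ is true for $\pi$. Conversely, every true statement "$i\in S_k$" or "$i\notin S_k$" with $k\in K$ is asserted by some constraint in $J(\pi)$.*

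Let $h=b\lfloor n/(2b)\rfloor$, so that $h\in K$ and $n/3\le h\le n/2$. Define

$$U_j=\{i: f^{ik}_j>0\text{ for some }k\le h\},\qquad V_j=\{i: g^{ik}_j>0\text{ for some }k\ge h\}.$$

Let $E_j$ be the event that $U_j\subseteq S_h$ and $V_j\cap S_h=\emptyset$. By (∗), $j\in J(\pi)$ implies $E_j$. In particular, $U_j$ and $V_j$ are disjoint. Put $D_j=U_j\cup V_j$ and $\ell(\pi)=\max_{j\in J(\pi)}|D_j|$. From now on, $\pi$ is uniformly random.

*Lemma 2:* We have $\Pr(E_j)\le(5/6)^{|D_j|}$ for every $j$, and $1+\mathbb E\,\ell(\pi)\le L$.

*Proof:* The two conditions defining $E_j$ have probabilities at most $(h/n)^{|U_j|}$ and $(1-h/n)^{|V_j|}$. Hence $\Pr(E_j)\le(2/3)^{|D_j|/2}\le(5/6)^{|D_j|}$. It follows that

$$\mathbb E\,(6/5)^{\ell(\pi)}\le\sum_j(6/5)^{|D_j|}\Pr(E_j)\le m.$$

Jensen's inequality gives $\mathbb E\,\ell(\pi)\le\ln m/\ln(6/5)\le6\ln m$. ∎

*Lemma 3:* We have $\mathbb E\,|J(\pi)|\le\sigma$.

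*Proof:* For a set $S$ of size $k\in K$, define

$$z(S)=\sum_{i\notin S}f^{ik}-\sum_{i\in S}g^{ik}.$$

On $\Lambda$ we have $z(S)\cdot\lambda=\sum_ix^k_i(\lambda)-k=0$. By Lemma 1(c), $z(S)$ lies in the column space of $B$. By (∗), the vectors $z(S_k)$, $k\in K$, vanish on the coordinates in $J(\pi)$. Let $\rho(\pi)$ be their rank.

Since $\lambda^\pi$ is a vertex, the rows of $B$ indexed by $J(\pi)$ are linearly independent. The column space of $B$ therefore projects onto $\mathbb R^{J(\pi)}$, and the kernel of this projection contains all the $z(S_k)$. Thus

$$|J(\pi)|+\rho(\pi)\le d. \tag{6}$$

It remains to bound $\rho(\pi)$ from below. List $K$ in the order

$$h,\ h+b,\ \dots,\ n-b,\ h-b,\ h-2b,\ \dots,\ b.$$

Let $Z_k$ be the span of the vectors $z(S_l)$ with $l$ listed before $k$. Call $k\ne h$ *redundant* if $z(S_k)\in Z_k$. Then $\rho(\pi)$ is at least $n/b-2$ minus the number of redundant indices.

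*1) The case $k>h$:* Condition on $S_h,S_{h+1},\dots,S_{k-1}$. This determines $Z_k$ and the set

$$R=\{i\notin S_{k-1}:\ z(S_{k-1}\cup\{i\})\in Z_k\}.$$

The conditional probability that $k$ is redundant is $|R|/(n-k+1)$. We claim that $|R|\le1+\ell(\pi)$ for every $\pi$ consistent with the conditioning.

We may assume that $R$ contains an element $i_0$. By (∗), some $j\in J(\pi)$ has $f^{i_0k}_j+g^{i_0k}_j>0$. For every $i\in R$,

$$(f^{i_0k}+g^{i_0k})-(f^{ik}+g^{ik})=z(S_{k-1}\cup\{i\})-z(S_{k-1}\cup\{i_0\})\in Z_k.$$

All vectors of $Z_k$ vanish at $j$, so $f^{ik}_j+g^{ik}_j>0$. Thus the single constraint $j$ makes an assertion about every element of $R$. If $i\in R$ and $i\ne\pi(k)$, this assertion must be "$i\notin S_k$", by (∗). Hence $R\setminus\{\pi(k)\}\subseteq V_j$, which proves the claim. By Lemma 2, $k$ is redundant with probability at most $L/(n-k+1)$.

*2) The case $k<h$:* Condition on $S_{k+1},\dots,S_n$. This determines $Z_k$ and

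$$R=\{i\in S_{k+1}:\ z(S_{k+1}\setminus\{i\})\in Z_k\}.$$

The conditional probability that $k$ is redundant is $|R|/(k+1)$. For $i,i_0\in R$,

$$(f^{ik}+g^{ik})-(f^{i_0k}+g^{i_0k})=z(S_{k+1}\setminus\{i\})-z(S_{k+1}\setminus\{i_0\})\in Z_k.$$

As before, one constraint $j\in J(\pi)$ makes an assertion about every $i\in R$. For $i\ne\pi(k+1)$ it must be "$i\in S_k$", so $i\in U_j$. Hence $|R|\le1+\ell(\pi)$, and $k$ is redundant with probability at most $L/(k+1)$.

Within each case, the denominators are distinct integers between $2$ and $n$. Since $L\ge1$ and $\min(1,L/s)\le2L/(s+L)$,

$$\mathbb E\,\rho(\pi)\ \ge\ \frac nb-2\sum_{s=1}^n\min\Big(1,\frac Ls\Big)\ \ge\ \frac nb-4L\sum_{s=1}^n\frac1{s+L}\ \ge\ \frac nb-\Delta.$$

Combining this with (6) proves the lemma. ∎

*Lemma 4:* For every integer $q\ge0$, we have $n\le q\,\mathbb E|J(\pi)|+m\,(41b/n)^{q+1}$.

*Proof:* For $i\in U_j$, let $k_j(i)$ be the smallest $k$ with $f^{ik}_j>0$. For $i\in V_j$, let $k_j(i)$ be $b$ plus the largest $k$ with $g^{ik}_j>0$. These numbers do not depend on $\pi$. Say that $j$ *locates* $i\in D_j$ if

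$$i\in S_{k_j(i)}\setminus S_{k_j(i)-b}.$$

Let $\tau_j$ be the number of elements located by $j$.

Every element is located by a constraint in $J(\pi)$. Indeed, let $i\in S_k\setminus S_{k-b}$ with $k\in K\cup\{n\}$.

- If $k\le h$, some $j\in J(\pi)$ asserts "$i\in S_k$". The same assertion with a smaller index would be false. So $i\in U_j$ and $k_j(i)=k$.
- If $k>h$, some $j\in J(\pi)$ asserts "$i\notin S_{k-b}$". The same assertion with a larger index would be false. So $i\in V_j$ and $k_j(i)=k$.

Since $\tau\le q+\binom\tau{q+1}$ for every integer $\tau\ge0$, we obtain

$$n\le\sum_{j\in J(\pi)}\tau_j\le q\,|J(\pi)|+\sum_{j:\,E_j\text{ holds}}\binom{\tau_j}{q+1}. \tag{7}$$

Fix $j$, and condition on a set $S_h$ for which $E_j$ holds. The orders of $S_h$ and of its complement are independent and uniform. Take $q_1$ elements of $U_j$ and $q_2$ elements of $V_j$, where $q_1+q_2=q+1$. Each of them is located only if it occupies one of $b$ prescribed positions. The probability that all are located is thus at most

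$$b^{q+1}\,\frac{(h-q_1)!}{h!}\,\frac{(n-h-q_2)!}{(n-h)!}\le\Big(\frac{3eb}n\Big)^{q+1}.$$

Here we used $N!/(N-r)!\ge(N!)^{r/N}\ge(N/e)^r$ and $\min(h,n-h)\ge n/3$. By Lemma 2, the expected contribution of $j$ to the last sum in (7) is at most

$$\binom{|D_j|}{q+1}\Big(\frac56\Big)^{|D_j|}\Big(\frac{3eb}n\Big)^{q+1}\le\Big(\frac{15eb}n\Big)^{q+1},$$

because $\binom Nr(1/6)^r(5/6)^{N-r}\le1$. As $15e<41$, taking expectations in (7) completes the proof. ∎

*Proof of Theorem 1:* By (∗), $J(\pi)$ is never empty, so Lemma 3 gives $\sigma\ge1$. Substituting Lemma 3 into Lemma 4 gives (3). ∎

### B. The optimal trade-off

*Theorem 2:* As $n\to\infty$, the least number $M(n,d)$ of constraints of a uniform linearization satisfies:

1) $M(n,\lceil\kappa n\rceil)=\Theta\big(n^{1+\lceil1/(\kappa-1)\rceil}\big)$ for every fixed $\kappa>1$.
2) $M(n,\lceil\kappa n\rceil)=2^{\Theta(n)}$ for every fixed $0<\kappa<1$.
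3) $2^{\Omega(\sqrt n)}\le M(n,n)\le2^{O(\sqrt n\log n)}$.
4) $M(n,2n-t)=\Theta(tn^2)$ for $C\ln^2n\le t\le n/2$, where $C$ and the implied constants are absolute.

*Proof:* In each case, we apply Theorem 1 with $b=1$ to a uniform linearization with the fewest constraints.

*1)* Let $a=\lceil1/(\kappa-1)\rceil$. Since $n+\lceil n/a\rceil\le\lceil\kappa n\rceil$, Proposition 1(a) gives $m\le n^{a+1}$. Hence $\Delta=O(\log^2n)$ and $\sigma\le(\kappa-1)n+o(n)$. For $q=a-1$ we have $q(\kappa-1)<1$, so $n-q\sigma=\Omega(n)$. Then (3) gives $m=\Omega(n^{a+1})$.

*2)* The upper bound is Proposition 1(c). From $\sigma\ge1$ we get $\Delta\ge(1-\kappa)n$. The inequality $\ln(1+s)\le\sqrt s$ gives $\Delta\le4\sqrt{nL}$. Therefore $1+6\ln m\ge(1-\kappa)^2n/16$.

*3)* The upper bound is Proposition 1(d). Here $1\le\sigma\le\Delta\le4L\ln(n+1)$. For $n>41$, inequality (3) with $q=\lfloor(n-1)/\sigma\rfloor$ gives

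$$\ln m\ge\frac{n-1}{4L\ln(n+1)}\,\ln\frac n{41}.$$

Thus $(1+6\ln m)\ln m=\Omega(n)$.

*4)* The upper bound is Proposition 1(b). It implies $m\le n^3$, so $\Delta\le\frac C2\ln^2n\le t/2$ for a suitable absolute constant $C$. Then $\sigma\le n-t/2$, and (3) with $q=1$ gives $m\ge(t/2)(n/41)^2$. ∎

Table I compares Theorem 2 with vertex counting.

TABLE I. NUMBER OF CONSTRAINTS OF A UNIFORM LINEARIZATION WITH $\lceil\kappa n\rceil$ VARIABLES.

| $\kappa$ | Vertex counting (Remark 3) | Theorem 2 |
|---|---|---|
| $2$ (C-MIP) | $\Omega(n^{3/2})$ | $\Theta(n^2)$ |
| $1.9$ | $\Omega(n^{29/19})$ | $\Theta(n^3)$ |
| $1.5$ | $\Omega(n^{5/3})$ | $\Theta(n^3)$ |
| $1.1$ | $\Omega(n^{21/11})$ | $\Theta(n^{11})$ |
| $0.9$ | $\Omega(n^{19/9})$ | $2^{\Theta(n)}$ |

The multipliers of C-MIP in the primal-dual method of [8] range over the assignment polytope $\mathcal P$ of doubly stochastic $n\times n$ matrices. Its usual description has $2n$ equations in $n^2$ nonnegative variables. Theorem 2 also gives the price of using fewer equations.

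*Corollary 1:* Suppose that $\mathcal P$ is a linear image of $\{\lambda\in\mathbb R^m_+:B^\top\lambda=c\}$, where the system has at most $\lceil\kappa n\rceil$ equations and $\kappa>0$ is fixed. If $\kappa>1$, then $m=\Omega(n^{1+\lceil1/(\kappa-1)\rceil})$, and this order is attained. If $\kappa<1$, then $m\ge2^{\Omega(n)}$.

*Proof:* Let $\lambda\mapsto(p_{ki}(\lambda))$ be the linear map, and define $A(w)$ by $\lambda\cdot A(w)v=\sum_{k,i}p_{ki}(\lambda)w_kv_i$. The maximum of this expression over the feasible $\lambda$ is $\mathrm{OWA}_w(v)$. By duality, $(A(w),B,c)$ is a uniform linearization, so Theorem 2 applies.

For tightness, take the dual polytope of G-MIP. Let $p_{ki}$ be the sum of the multipliers of the constraints $(G,\varphi)$ with $i\in G$ and $\varphi(i)=k$. The dual equations say that $p$ is doubly stochastic, and every permutation matrix arises in this way. ∎

*Remark 1:* The constants in Theorem 1 are not optimized. The results describe growth in $n$ and make no prediction about running times on the instances of [8].

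## IV. Non-uniform Linearizations

Theorem 2 does not cover models in which the weights enter the objective or multiply auxiliary variables in an essential way. One example comes from the sorting-network formulation of Goemans [4], which has $O(n\log n)$ variables and constraints. The following example shows that the restriction also matters with few variables.

*Proposition 2:* For every $w\in\mathcal W_1$ and every integer $a\ge1$, there is a linearization of $\mathrm{OWA}_w$ with at most $n/2+\lceil n/a\rceil+1$ variables and $n^{a+1}$ constraints.

*Proof:* Take G-MIP with $\lceil n/a\rceil$ groups of size at most $a$. For each even $k<n$, write $w_k=\mu_kw_{k-1}+(1-\mu_k)w_{k+1}$ and substitute

$$\alpha_k=\mu_k\alpha_{k-1}+(1-\mu_k)\alpha_{k+1}. \tag{8}$$

It suffices to find an optimal $\alpha$ satisfying (8). Choose $\alpha$ with

$$\alpha_l-\alpha_{l+1}=w'_l\,\theta_{2\lceil l/2\rceil}(v)\qquad\forall l\in[n-1].$$

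For each $k$, the sequence $l\mapsto w_l\theta_k(v)-\alpha_l$ has increments $w'_l\big(\theta_{2\lceil l/2\rceil}(v)-\theta_k(v)\big)$. These are nonnegative for $l<k$ and nonpositive for $l\ge k$. The sequence is therefore largest at $l=k$, so (2) equals $\mathrm{OWA}_w(v)$. For even $k<n$, the sequence is constant on $\{k-1,k,k+1\}$, which gives (8). ∎

*Remark 2:* For even $n$, the construction also applies to the weights $\mathcal W_2$, which come in equal pairs. There $\mu_k=1$, so it is uniform for $\mathcal W_2$. No method with this property does asymptotically better. Indeed, the proofs of parts 1 and 2 of Theorem 2, with $b=2$, show that $\kappa n+O(1)$ variables then require $\Omega(n^{1+\lceil1/(\kappa-1/2)\rceil})$ constraints if $\kappa>1/2$, and $2^{\Omega(n)}$ constraints if $\kappa<1/2$.

*Remark 3:* For an arbitrary linearization of a single $w\in\mathcal W_1$, we have only the counting bound. By the gradient argument of Lemma 1, each of the $n!$ rearrangements of $w$ equals $A^\top\lambda$ for some vertex $\lambda$ of $\Lambda$. Hence

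$$\Big(\frac ne\Big)^n\le n!\le\binom m{\operatorname{rank}B}\le\binom{m+d}d\le\Big(\frac{e(m+d)}d\Big)^d.$$

For $d=\lceil\kappa n\rceil$ with $\kappa>0$ fixed, this gives $m=\Omega(n^{1+1/\kappa})$.

## V. Conclusion

We have determined how many constraints a uniform linearization of the OWA needs with $\lceil\kappa n\rceil$ variables, for every fixed $\kappa\ne1$. In this class, C-MIP is asymptotically the last formulation with a quadratic number of constraints. Removing a constant fraction of its variables forces at least cubically many constraints, and removing a fixed fraction larger than one half forces exponentially many.

Two questions remain open. The first is the logarithmic gap in the exponent at $d=n$. The second is whether, for every strictly decreasing $w$, a non-uniform linearization of polynomial size can have $(1/2-\epsilon)n$ variables.

## References

[1] A. Chassein and M. Goerigk. Alternative formulations for the ordered weighted averaging objective. *Information Processing Letters*, 115(6-8):604–608, 2015.

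[2] S. Fiorini, V. Kaibel, K. Pashkovich, and D. O. Theis. Combinatorial bounds on nonnegative rank and extended formulations. *Discrete Mathematics*, 313(1):67–83, 2013.

[3] S. Fiorini and K. Pashkovich. Uncapacitated flow-based extended formulations. *Mathematical Programming*, 153(1):117–131, 2015.

[4] M. X. Goemans. Smallest compact formulation for the permutahedron. *Mathematical Programming*, 153(1):5–11, 2015.

[5] W. Ogryczak and T. Śliwiński. On solving linear programs with the ordered weighted averaging objective. *European Journal of Operational Research*, 148(1):80–91, 2003.

[6] K. Pashkovich. Tight lower bounds on the sizes of symmetric extensions of permutahedra and similar results. *Mathematics of Operations Research*, 39(4):1330–1339, 2014.

[7] S. Trukhanov, L. Ntaimo, and A. Schaefer. Adaptive multicut aggregation for two-stage stochastic linear programs with recourse. *European Journal of Operational Research*, 206(2):395–406, 2010.

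[8] T. Q. T. Vo, M. Baiou, V. H. Nguyen, and P. Weng. A comparative study of linearization methods for Ordered Weighted Average.

[9] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43(3):441–466, 1991.
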